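# Moduli of compactness and endpoint rounding estimates in the combinatorial integral approximation decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** The combinatorial integral approximation decomposition replaces a relaxed control by a binary control that is constant on the cells of a grid. In one dimension, sum-up rounding bounds the primitive of the rounding error by the size of one cell. We prove a counterpart of this bound in every dimension $d$, without logarithmic loss. On any grid with cell diameters at most $h$, every cellwise constant relaxed control has a binary rounding whose error, tested with $f$, is at most $Ch^d\|\nabla^d f\|_{L^1}$. Consequently, one rounding serves all linear ultraweak-completely continuous control-to-state operators. The state error is bounded by a modulus of compactness of the operator, of order $d$ for cellwise constant relaxed controls and of order $\min\{d,2\}$ for arbitrary ones. For convolution filters with nonzero mean on Cartesian grids of $\mathbb R^d$, neither order can be improved. Below the order $\min\{d,2\}$, the best worst-case rate of any integrable filter in the supremum norm equals the $L^1$-smoothness of its kernel. The rounding results are existence statements, and no running time is claimed.

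**Keywords** Mixed-integer optimal control · Convergence rates · Combinatorial integral approximation · Discrepancy

**Mathematics Subject Classification** 11K38 · 41A25 · 46E35 · 49M25 · 90C11

## 1 Introduction

We ask how accurately a grid can resolve optimization problems of the form

$$
\inf_\omega\ j(K(\omega))\quad\text{s.t.}\quad \omega\in L^\infty(\Omega,\{0,1\}^M),\quad \sum_{i=1}^M\omega_i=1\ \text{ a.e. in }\Omega\subset\mathbb R^d. \tag{P}
$$

Here $K$ maps controls to states in a Banach space $Y$. The combinatorial integral approximation (CIA) decomposition [20, 21] solves a convexified problem and then rounds its solution on a grid.

**Definition 1.1** A *relaxed control* is a measurable map $\alpha$ from $\Omega$ to the unit simplex $\mathbb S^M\subset\mathbb R^M$. A *binary control* is a relaxed control whose values are vertices of $\mathbb S^M$.

Kirches, Manns and Ulbrich [13] identified compactness as the reason why this works. The states converge whenever $K$ is *ultraweak-completely continuous*, meaning that it maps weak\* convergent sequences to norm convergent ones. This raises the question of how the degree of compactness translates into a rate.

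For $d=1$ the basic estimate is classical. Let $\overline\Delta$ be the largest cell volume. Sum-up rounding (SUR) keeps the primitive of $\alpha-\omega$, whose supremum is the integrality gap, below $C\overline\Delta$ [12, 20]. Integration by parts gives

$$
\Big|\int_\Omega f\,(\alpha_i-\omega_i)\Big|\le C\,\overline\Delta\,\|f'\|_{L^1}\qquad\text{for all } f\in C_c^\infty(\mathbb R), \tag{1.1}
$$

compare [13, Thms 4.10 and 5.2]. The rounding does not depend on $K$, and the error has the size of a single cell. Moreover, smoothness is measured in $L^1$, the predual of the control space, which is where the compactness of $K$ is expressed.

For $d\ge2$, SUR is run along an ordering of the cells [4, 17, 23]. The rate proved in [13, Thm 4.5] is $\overline\Delta^{\,2/(d^2+3d)}$ in $H^{-1}$, with an arbitrarily small loss in the exponent if $d=2$. The planar experiment in [13, Fig. 2] shows a state error of order $\overline\Delta$.

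Two neighboring theories provide estimates of higher order. Sigma-Delta quantization reaches every order if the input stays away from the ends of its range [5]; see [14, 15] for two-dimensional schemes. This restriction excludes relaxed controls with active bounds. Discrepancy bounds for boxes [1, 19] allow the full range. On a Cartesian grid with $n$ cells and for cellwise constant $\alpha$, they give (1.1) with $\partial_1\cdots\partial_df$ in place of $f'$ and an additional factor $(\log n)^{d-1/2}$. For general point sets in the plane, this factor is necessary [22].

### 1.1 Contributions

We prove that the logarithm disappears if all derivatives of order $d$ are used. On every grid with cell diameters at most $h$, every cellwise constant relaxed control has a binary rounding with

$$
\Big|\int_\Omega f\,(\alpha_i-\omega_i)\Big|\le C M h^d\sum_{|\gamma|=d}\|\partial^\gamma f\|_{L^1}\qquad\text{for all } f\in C_c^\infty(\mathbb R^d). \tag{1.2}
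$$

The constant depends only on $d$. If the cells shrink regularly in the sense of [13, Def. 3.2], then $h^d=O(\overline\Delta)$. The rounding never activates a mode in a cell where that mode has weight zero, as is required under vanishing constraints [18].

Because (1.2) holds at the endpoint $L^1$, it makes the compactness argument of [13] quantitative. For every linear ultraweak-completely continuous $K$, the state error is bounded by a Kolmogorov–Riesz modulus of $K$. This modulus has order $d$ for cellwise constant relaxed controls and order $\min\{d,2\}$ for arbitrary ones. For convolution filters on Cartesian grids, we show that both orders are optimal, and we prove an inverse theorem.

The proof uses binary digit rounding [16], extreme point arguments [2, 3], averaged Taylor polynomials [7] and dependent random choice [9]. Applying the extreme point argument once per dyadic scale would lose a factor equal to the number of scales. The new ingredients that avoid this loss are the decompositions in Lemmas 3.2–3.4.

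### 1.2 Structure of the article

Sect. 2 fixes the setting and reduces rounding to the choice of signs. Sect. 3 proves the balancing theorem on which everything rests. Sect. 4 derives the rates for controls, states and objective values. Sect. 5 treats filters and contains the lower bounds. Three auxiliary lemmas are proved in Appendix A.

### 1.3 Notation

We write $|X|$ for the Lebesgue measure of $X$ and $\operatorname{avg}_X$ for the mean over $X$. Cubes are axis-parallel, $\ell(Q)$ is the side length of $Q$, and $tQ$ is its closed concentric dilate. We set $[f]_r:=\sum_{|\gamma|=r}\|\partial^\gamma f\|_{L^1(\mathbb R^d)}$ and $[f]:=[f]_d$.

Positive constants $c,C$ depend only on $d$ and may change from line to line. Any further dependence is displayed, as in $C(\lambda)$.

## 2 Standing assumptions and reduction to signs

**Assumption 1**

1. Let $d\ge1$ and $M\ge2$, and let $\Omega\subset\mathbb R^d$ be a Borel set.
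2. The *rounding grid* is a finite or countable partition of $\Omega$ into Borel sets, called cells, of diameter at most $h$.

For $f\in L^1(\mathbb R^d)$, let $\Delta_zf:=f(\cdot+z)-f$ and

$$
w_r(f,h):=\sup_{|z|\le h}\|\Delta_z^rf\|_{L^1}.
$$

We use the K-functional estimate of [11], which states that

$$
\inf_{g\in C_c^\infty(\mathbb R^d)}\big(\|f-g\|_{L^1}+h^r[g]_r\big)\le C(r)\,w_r(f,h). \tag{2.1}
$$

For a linear functional $\Phi$ on $C_c^\infty(\mathbb R^d)$, let $\|\Phi\|_*:=\sup\{|\Phi(f)|:[f]\le1\}$. For a finite family of functionals of finite norm, let

$$
\operatorname{disc}(\Phi_u)_{u\in U}:=\min_{\varepsilon\in\{\pm1\}^U}\Big\|\sum_u\varepsilon_u\Phi_u\Big\|_*.
$$

The maximum of this quantity over all subfamilies is denoted by $\operatorname{herdisc}$. The following lemma is the argument of [16], written for the simplex.

**Lemma 2.1** *Let $H=\operatorname{herdisc}(\Phi_u)_{u\in U}$ and $\alpha_u\in\mathbb S^M$. There are vertices $\omega_u$ of $\mathbb S^M$, with $\omega_{u,i}=0$ whenever $\alpha_{u,i}=0$, such that*

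$$
\Big\|\sum_u(\alpha_{u,i}-\omega_{u,i})\Phi_u\Big\|_*\le(M-1)H\qquad\text{for all } i.
$$

*In particular, for every $x\in[-1,1]^U$ there are signs with $\|\sum_u(\varepsilon_u-x_u)\Phi_u\|_*\le2H$.*

*Proof* By an approximation that preserves zero entries, we may assume that all $2^k\alpha_u$ are integral for some $k\ge1$. Each of these vectors has an even number of odd entries, which we group into pairs. For $i<i'$, choose optimal signs for the subfamily of those $u$ in which $\{i,i'\}$ is a pair. Add $2^{-k}\varepsilon_u$ to $\alpha_{u,i}$ and subtract it from $\alpha_{u,i'}$.

This step stays in the simplex, preserves zeros and lowers $k$ by one. It causes an error of at most $2^{-k}(M-1)H$ in each coordinate. Summation over $k$ proves the first claim. The second is the case $M=2$. □

The next lemma lets the variables in a set $A$ compensate for those in a set $L$.

**Lemma 2.2** *Let $U=A\cup L$ be a partition. Suppose that*

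$$
\Phi_u=\Psi_u+\sum_{a\in A}t_{ua}\Phi_a+R_u\qquad(u\in L),
$$

*where $\sum_u|t_{ua}|\le1$ for all $a$ and $\sum_u|R_u(f)|\le\varrho[f]$ for all $f$. Then*

$$
\operatorname{disc}(\Phi_u)_{u\in U}\le\varrho+\operatorname{disc}(\Psi_u)_{u\in L}+2\operatorname{herdisc}(\Phi_a)_{a\in A}.
$$

*Proof* Choose optimal signs for $(\Psi_u)_{u\in L}$. Then apply Lemma 2.1 on $A$ with $x_a=-\sum_u\varepsilon_ut_{ua}$. □

## 3 Approximation arguments

We attach each variable to a cube and describe it by its moments of order less than $d$. Passing to a larger cube shrinks all normalized moments except the mass. In Sect. 3.2 we show that, at bounded total cost, each variable can either pass to a larger cube or be almost cancelled by variables that do. Sect. 3.3 reduces the masses, and Sect. 3.4 combines both steps into a contraction.

Throughout, $f\in C_c^\infty(\mathbb R^d)$ is arbitrary. All partitions, sets, weights and signs that we construct are independent of $f$.

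### 3.1 Definitions and local polynomials

Let $\mathcal P$ be the space of polynomials of degree less than $d$, and let $D:=\dim\mathcal P$. For a cube $Q$, let $\|p\|_Q:=\sup_Q|p|$, and let $|v|_Q$ be the dual norm of $v\in\mathcal P^*$. If $Q'\subset tQ$ with $t\ge1$, then

$$
\|p\|_{Q'}\le Ct^{d-1}\|p\|_Q,\qquad |v|_Q\le Ct^{d-1}|v|_{Q'}. \tag{3.1}
$$

Let $G(x)\in\mathcal P$ be the Taylor polynomial of $f$ at $x$. We set $F:=\sum_{|\gamma|=d}|\partial^\gamma f|$ and $P_X:=\operatorname{avg}_XG$. The identity

$$
\partial_{x_i}G(x)(y)=\sum_{|\gamma|=d-1}\partial_i\partial^\gamma f(x)\frac{(y-x)^\gamma}{\gamma!}
$$

gives the line integral estimate

$$
\|G(x)-G(y)\|_Q\le C\int_{[x,y]}\big(\ell(Q)+\operatorname{dist}(z,Q)\big)^{d-1}F(z)\,\mathrm ds(z). \tag{3.2}
$$

We fix the constants $\delta:=|B(0,1)|/(4\cdot3^d)$, $\kappa:=\delta/3$ and $m_0:=2D/\kappa$.

**Definition 3.1** A *site* is a pair $(Q,T)$ of a dyadic cube $Q$ and a Borel set $T\subset Q$ with $|T|\ge\kappa|Q|$. Its *oscillation* is

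$$
\operatorname{osc}(Q,T):=\operatorname{avg}_T\|G-P_T\|_Q.
$$

A *system* is a finite family $(Q_u,T_u,v_u)_{u\in U}$ of sites and functionals $v_u\in\mathcal P^*$ with $|v_u|_{Q_u}\le1$. We write

$$
\ell_u:=\ell(Q_u),\qquad P_u:=P_{T_u},\qquad \operatorname{osc}_u:=\operatorname{osc}(Q_u,T_u),
$$

$$
\Phi_u(f):=v_u(P_u),\qquad N(f):=[f]+\sum_u\operatorname{osc}_u.
$$

The *mass* of $u$ is $v_u(1)$. The system has *multiplicity* $m$ if no cube occurs more than $m$ times. It has *type* $(m,\Gamma)$ if, in addition, $\sum_u\operatorname{osc}_u\le\Gamma[f]$ for all $f$.

By Lemma A.1, every site $(Q,T)$ satisfies

$$
\|P_T\|_Q\le C[f],\qquad \operatorname{osc}(Q,Q)\le C\int_QF,\qquad \sup_{3Q}|f-P_Q|\le C\int_{3Q}F. \tag{3.3}
$$

### 3.2 Enlargement and absorption

**Lemma 3.2** *Let $\lambda\ge2$ be a power of two. Every system of multiplicity $m_0$ has a partition $U=A\cup L$ with the following properties.*

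1. *Each $a\in A$ has a site $(Q_a^*,T_a^*)$ with $\ell(Q_a^*)=\lambda\ell_a$ and $Q_a\subset3Q_a^*$, such that*
$$
\sum_{a\in A}\operatorname{osc}(Q_a^*,T_a^*)\le C(\lambda)[f],\qquad \sum_{a\in A}\|P_a-P_{T_a^*}\|_{Q_a}\le C(\lambda)N(f).
$$
2. *Each $u\in L$ has a probability vector $(\pi_{ua})_{a\in A}$, supported on indices with $\ell_a\le\ell_u$ and $\operatorname{dist}(Q_a,Q_u)\le\lambda\ell_u$, such that*
$$
\sum_{u\in L}\pi_{ua}\Big(\frac{\ell_u}{\ell_a}\Big)^{d-1}\le C(\lambda)\quad(a\in A),\qquad \sum_{u,a}\pi_{ua}\|P_u-P_a\|_{Q_u}\le C(\lambda)N(f).
$$

The first bound involves $[f]$ and not $N(f)$. This will keep the oscillation constants from accumulating.

*Proof* We order $U$ by nondecreasing side length and assign the indices in this order. When $u$ is reached, we set

$$
\chi_u:=\sum_{a\in A,\ a<u}\ell_a^{-1}1_{T_a},\qquad \tau_u(x,\theta,t):=\int_0^t\chi_u(x+s\theta)\,\mathrm ds.
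$$

Here $\theta$ ranges over the unit sphere, which carries its uniform probability measure. A pair $(x,\theta)$ with $x\in T_u$ is *open* if $\tau_u(x,\theta,\lambda\ell_u)<1$. It is *trapped* if neither $(x,\theta)$ nor $(x,-\theta)$ is open.

If the trapped pairs have measure at least $|T_u|/2$, we put $u$ into $L$ and let $W_u$ be the set of trapped pairs. Otherwise we put $u$ into $A$ and let $W_u$ be the set of open pairs. In both cases the product measure satisfies $|W_u|\ge|T_u|/4$. We define

$$
E_u:=\{(x,\theta,t):(x,\theta)\in W_u,\ 0\le t\le\lambda\ell_u,\ \tau_u(x,\theta,t)<1\},
$$

$$
\sigma_u(z,\theta):=\ell_u^{-1}\,\big|\{t:(z-t\theta,\theta,t)\in E_u\}\big|.
$$

*Step 1: Overlap of the rays.* We claim that

$$
\sum_{u\in U}\sigma_u(z,\theta)\le C(\lambda)\qquad\text{for all }(z,\theta). \tag{3.4}
$$

Fix $(z,\theta)$. Let $w$ be the first index such that either $w\in L$ and $\sigma_w>0$, or $\sum_{a\in A,\,a\le w}\sigma_a\ge1$. The indices before $w$, or all indices if there is no such $w$, contribute less than one.

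For every $u>w$ we have $\tau_u(z,-\theta,2\lambda\ell_w)\ge1$. In the first case, this holds because some pair $(z-t\theta,\theta)$ with $0\le t\le\lambda\ell_w$ is trapped for $w$, and $\chi_u\ge\chi_w$. In the second case, each summand $\ell_a^{-1}1_{T_a}$ with $a\le w$ contributes at least $\sigma_a$.

Since $\tau_u(z-t\theta,\theta,t)=\tau_u(z,-\theta,t)$, it follows that $\sigma_u\le2\lambda\ell_w/\ell_u$ for $u>w$. This bound is trivial for $u=w$. Moreover, $\sigma_u=0$ unless $\operatorname{dist}(z,Q_u)\le\lambda\ell_u$, which holds for at most $C(\lambda)$ indices of each side length. A geometric series gives (3.4).

Consequently, the numbers

$$
J_u:=\ell_u^{-1}\int_{E_u}F(x+t\theta)=\iint F(z)\,\sigma_u(z,\theta)\,\mathrm dz\,\mathrm d\theta
$$

satisfy $\sum_uJ_u\le C(\lambda)[f]$.

*Step 2: Property 1.* Let $a\in A$. We relate $x$ to $y=x+t\theta$ whenever $(x,\theta,t)\in E_a$. The related pairs $(x,y)$ have measure at least $|T_a|\,|B(0,\lambda\ell_a)|/4$. All such $y$ lie in the dyadic cube of side $\lambda\ell_a$ that contains $Q_a$ or in one of its neighbors. For one of these $3^d$ cubes, which we call $Q_a^*$, the relation $\mathcal R$ has density at least $\delta$ in $T_a\times Q_a^*$. By (3.2) and polar coordinates,

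$$
\frac1{|T_a||Q_a^*|}\int_{\mathcal R\cap(T_a\times Q_a^*)}\|G(x)-G(y)\|_{Q_a^*}\le C(\lambda)J_a.
$$

Lemma A.2 provides $T_a^*\subset Q_a^*$ of density at least $\kappa$. Its first inequality gives $\operatorname{osc}(Q_a^*,T_a^*)\le C(\lambda)J_a$. Its second inequality, applied with $p=P_a$ and the norm $\|\cdot\|_{Q_a}\le C\|\cdot\|_{Q_a^*}$, gives

$$
\|P_a-P_{T_a^*}\|_{Q_a}\le C(\lambda)(J_a+\operatorname{osc}_a).
$$

Summation over $a$ proves property 1.

*Step 3: Property 2.* For $u\in L$ and $a\in A$ with $a<u$, define the measure

$$
\mathrm d\nu_{ua}:=|W_u|^{-1}\ell_a^{-1}1_{T_a}(x+t\theta)\,\mathrm dx\,\mathrm d\theta\,\mathrm dt\qquad\text{on }E_u.
$$

Let $\nu_{ua}:=0$ for $a>u$, and let $\pi_{ua}$ be the total mass of $\nu_{ua}$. Along a trapped ray, $\tau_u$ reaches the value one by the time $\lambda\ell_u$. Hence the $(x,\theta)$-marginal of $\sum_a\nu_{ua}$ is the uniform distribution on $W_u$. In particular, $\pi_u$ is a probability vector with the stated support.

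For $\psi\ge0$, the substitution $z=x+t\theta$ and (3.4) give

$$
\sum_{u\in L}\Big(\frac{\ell_u}{\ell_a}\Big)^{d-1}\int\psi(x+t\theta)\,\mathrm d\nu_{ua}\le C(\lambda)\operatorname{avg}_{T_a}\psi. \tag{3.5}
$$

The choice $\psi=1$ proves the first bound. For the second, we integrate

$$
\|P_u-P_a\|_{Q_u}\le\|P_u-G(x)\|_{Q_u}+\|G(x)-G(x+t\theta)\|_{Q_u}+\|G(x+t\theta)-P_a\|_{Q_u}
$$

against $\nu_{ua}$. Summed over $a$, the first term gives at most $4\operatorname{osc}_u$, and the second gives at most $C(\lambda)J_u$ by (3.2). Summed over $u$, the third gives at most $C(\lambda)\operatorname{osc}_a$, by (3.1) and (3.5) with $\psi=\|G-P_a\|_{Q_a}$. □

The functionals $v_a$ reached from $u$ need not span $v_u$. We therefore iterate the lemma and gain one dimension each time.

**Lemma 3.3** *Let $\lambda\ge2$ be a power of two. Every system of multiplicity $m_0$ has a partition $U=A\cup L$ such that $A$ has property 1 of Lemma 3.2 and*

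$$
\Phi_u(f)=\tilde v_u(P_u)+\sum_{a\in A}t_{ua}\Phi_a(f)+R_u(f)\qquad(u\in L),
$$

*where $|\tilde v_u|_{Q_u}\le1/\lambda$, $\sum_u|t_{ua}|\le1$ and $\sum_u|R_u(f)|\le C(\lambda)N(f)$.*

*Proof* We first obtain the weaker bound $\sum_u|t_{ua}|\le C(\lambda)$. We proceed in stages $k=0,\dots,D$, and $U_k$ denotes the set of unassigned indices at stage $k$.

Each $u\in U_k$ carries a $k$-dimensional subspace $Z_u\subset\mathcal P^*$, numbers $b_{ua}\ge0$ for the indices $a$ already in $A$, and an error bound $\varrho_u(f)\ge0$. We maintain two conditions. First, each $z\in Z_u$ has coefficients $t_a$ such that

$$
|t_a|\le b_{ua}|z|_{Q_u},\qquad \Big|z(P_u)-\sum_at_a\Phi_a(f)\Big|\le\varrho_u(f)\,|z|_{Q_u}\quad\text{for all } f. \tag{3.6}
$$

Second,

$$
\sum_{u\in U_k}b_{ua}\le C(\lambda),\qquad \sum_{u\in U_k}\varrho_u(f)\le C(\lambda)N(f). \tag{3.7}
$$

We start with $U_0=U$, $Z_u=\{0\}$ and $\varrho_u=0$.

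At stage $k$, we put $u\in U_k$ into $L$ if some $z\in Z_u$ satisfies $|v_u-z|_{Q_u}\le1/\lambda$. Then $|z|_{Q_u}\le2$, and (3.6) gives the required representation with $\tilde v_u=v_u-z$. For $k=D$ this assigns all of $U_k$.

For each remaining $u$, let $Z_u^+:=Z_u\oplus\mathbb Rv_u$. If $z=z'+sv_u$ with $z'\in Z_u$, then $|s|\le\lambda|z|_{Q_u}$ and $|z'|_{Q_u}\le(1+\lambda)|z|_{Q_u}$. Thus (3.6) holds on $Z_u^+$ if $\Phi_u$ itself is admitted, with

$$
b_{ua}^+=(1+\lambda)b_{ua},\qquad b_{uu}^+=\lambda,\qquad \varrho_u^+=(1+\lambda)\varrho_u.
$$

We apply Lemma 3.2 to the remaining indices. Its first part $A'$ is added to $A$, and its second part becomes $U_{k+1}$.

Fix $u\in U_{k+1}$. Choose a Euclidean norm on $\mathcal P^*$ that is equivalent to $|\cdot|_{Q_u}$ with constants depending only on $d$. Let $\Pi_a$ be the orthogonal projection onto $Z_a^+$. The symmetric operator $\Pi:=\sum_{a\in A'}\pi_{ua}\Pi_a$ has eigenvalues in $[0,1]$ and trace $k+1$. Hence its $k+1$ largest eigenvalues are at least $1/D$. We let the new $Z_u$ be the span of corresponding eigenvectors.

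Every $z\in Z_u$ equals $\Pi y$ for some $y$ with $|y|_{Q_u}\le C|z|_{Q_u}$. With $z_a:=\Pi_ay\in Z_a^+$, we obtain

$$
z(P_u)=\sum_{a\in A'}\pi_{ua}z_a(P_a)+\sum_{a\in A'}\pi_{ua}z_a(P_u-P_a).
$$

Here $|z_a|_{Q_u}\le C|z|_{Q_u}$. If $\pi_{ua}>0$, then (3.1) gives $|z_a|_{Q_a}\le C(\lambda)(\ell_u/\ell_a)^{d-1}|z|_{Q_u}$. Therefore (3.6) holds with the new data

$$
b_{ua'}:=C(\lambda)\sum_{a\in A'}\pi_{ua}\Big(\frac{\ell_u}{\ell_a}\Big)^{d-1}b_{aa'}^+,
$$

$$
\varrho_u:=C(\lambda)\sum_{a\in A'}\pi_{ua}\Big(\Big(\frac{\ell_u}{\ell_a}\Big)^{d-1}\varrho_a^++\|P_u-P_a\|_{Q_u}\Big).
$$

Property 2 of Lemma 3.2 yields (3.7) at stage $k+1$. This proves the weaker statement, say with $\sum_u|t_{ua}|\le q$ for an integer $q=q(\lambda)$.

We now carry out this construction $q$ times, each time on the set $L$ left by the previous run. An index in the final set $L$ has $q$ representations, which use disjoint sets $A$. Their average satisfies $\sum_u|t_{ua}|\le1$. The union of the sets $A$ consists of at most $qD$ sets with property 1, so it has property 1 as well. □

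### 3.3 Reduction of the masses

**Lemma 3.4** *Every system of multiplicity $m$ has a partition $U=A\cup L$ with the following properties.*

1. *There are disjoint open balls $B_a$, $a\in A$, with centers $x_a\in Q_a$ and radii between $c\ell_a$ and $\ell_a$, such that $|B_a\cap T_a|\ge c|Q_a|$.*
2. *Each $u\in L$ has a probability vector $(\pi_{ua})_{a\in A}$, supported on indices with $Q_a\subset CQ_u$, such that*
$$
\sum_{u\in L}\pi_{ua}\le C(m)\quad(a\in A),\qquad \sum_{u,a}\pi_{ua}\|P_u-P_a\|_{Q_a}\le C(m)N(f).
$$

*Proof* Let $n_0\ge3\sqrt d$ be an integer depending only on $d$, to be fixed below. Divide $Q_u$ into $n_0^d$ congruent subcubes. Call a subcube $q$ *dense* if $|q\cap T_u|\ge\kappa|q|/2$. The part of $T_u$ that lies in dense subcubes has measure at least $\kappa|Q_u|/2$. To each subcube we attach the concentric open ball of radius $\sqrt d\,\ell_u/n_0$.

We process $U$ by nondecreasing side length. If some dense subcube $q_u$ has a ball disjoint from all balls chosen so far, we choose that ball as $B_u$ and put $u$ into $A$. Otherwise we put $u$ into $L$. This gives property 1.

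Let $V_a$ be the Voronoi cell of $x_a$ with respect to the final set of centers. These cells are convex and cover $\mathbb R^d$ with overlaps of measure zero. Since the balls are disjoint, $q_a\subset V_a$.

Fix $u\in L$. Every point of a dense subcube of $Q_u$ is within distance $t:=3\sqrt d\,\ell_u/n_0$ of a center. Call $a$ *long* if $V_a$ contains a point $x_a+\ell_u\theta_a$ with $|\theta_a|=1$. In that case

$$
(x_b-x_a)\cdot\theta_a\le\frac{|x_b-x_a|^2}{2\ell_u}\qquad\text{for all } b\in A.
$$

Split the long centers in $3Q_u$ into at most $C$ groups. We require that each group has diameter at most $\ell_u/2$ and that its vectors $\theta_a$ lie within $1/4$ of one unit vector $\theta$. Within a group, the last inequality and its counterpart with $a,b$ exchanged give

$$
|(x_b-x_a)\cdot\theta|\le\tfrac12|x_b-x_a|.
$$

Hence every line parallel to $\theta$ meets the $t$-neighborhood of the group in a set of diameter at most $Ct$. The neighborhoods of all groups thus have total measure at most $Ct\ell_u^{d-1}$. We fix $n_0$ so large that this is at most $\kappa|Q_u|/4$.

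It follows that the part $T_u'$ of $T_u$ covered by cells that are not long satisfies $|T_u'|\ge\kappa|Q_u|/4$. We set $\pi_{ua}:=|T_u\cap V_a|/|T_u'|$ if $a$ is not long, and $\pi_{ua}:=0$ otherwise.

Let $\rho_a:=\operatorname{diam}V_a$. If $\pi_{ua}>0$, then $c\ell_a\le\rho_a\le2\ell_u$ and $\operatorname{dist}(x_a,Q_u)\le\ell_u$. This gives $Q_a\subset CQ_u$. A geometric series also gives

$$
\sum_{u:\ \pi_{ua}>0}(\rho_a/\ell_u)^d\le C(m). \tag{3.8}
$$

Since $\pi_{ua}\le C(\rho_a/\ell_u)^d$, the first bound in property 2 follows.

Finally, let $X_a:=T_a\cap q_a$, so that $\|P_{X_a}-P_a\|_{Q_a}\le C\operatorname{osc}_a$. For $\pi_{ua}>0$, we insert $G(x)$ and $P_{X_a}$ between $P_u$ and $P_a$, and integrate over $x\in T_u\cap V_a$. Lemma A.1, applied to $V_a$, gives

$$
\pi_{ua}\|P_u-P_a\|_{Q_a}\le\frac C{|T_u|}\int_{T_u\cap V_a}\|P_u-G\|_{Q_u}+C\Big(\frac{\rho_a}{\ell_u}\Big)^d\int_{V_a}F+C\pi_{ua}\operatorname{osc}_a.
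$$

Summation with (3.8) proves the second bound. □

The next proof is a two-edge exchange argument, a standard device for matchings with power costs; see for example [10].

**Lemma 3.5** *Every subset of even cardinality of the set $A$ in Lemma 3.4 can be split into pairs $\{a,b\}$ with dyadic cubes $Q_{ab}$ such that $Q_a\cup Q_b\subset CQ_{ab}$, no point lies in more than $4^d$ of these cubes, and*

$$
\sum_{\{a,b\}}\big(\|P_a-P_{Q_{ab}}\|_{Q_a}+\|P_b-P_{Q_{ab}}\|_{Q_b}\big)\le CN(f).
$$

*Proof* Choose a pairing that minimizes $\sum|x_a-x_b|^2$, and order each pair arbitrarily. Let

$$
B_{ab}:=\{z:(x_a-z)\cdot(x_b-z)<0\}
$$

be the open ball with diameter $[x_a,x_b]$.

Suppose that a point, say $z=0$, lies in more than $4^d$ of these balls. Then for two of the pairs, $x_a,x_{a'}$ share a closed orthant, and so do $x_b,x_{b'}$. This implies

$$
|x_a-x_{a'}|^2+|x_b-x_{b'}|^2\le|x_a|^2+|x_{a'}|^2+|x_b|^2+|x_{b'}|^2<|x_a-x_b|^2+|x_{a'}-x_{b'}|^2,
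$$

which contradicts minimality.

Choose a dyadic cube $Q_{ab}\subset B_{ab}$ of side at least $c|x_a-x_b|$. As $B_a$ and $B_b$ are disjoint, we have $Q_a\cup Q_b\subset CQ_{ab}$. For the same reason, $X:=B_a\cap B_{ab}$ contains a ball with half the radius of $B_a$.

We apply (A.2) with this $X$ twice, once with $(V,X')=(B_a,B_a\cap T_a)$ and once with $(V,X')=(B_{ab},Q_{ab})$. This gives

$$
\|P_a-P_{Q_{ab}}\|_{Q_a}\le C\Big(\operatorname{osc}_a+\int_{B_a}F+\int_{B_{ab}}F\Big).
$$

The same holds for $b$, and summation proves the claim. □

### 3.4 The balancing theorem

**Theorem 3.6** *Every system of type $(m,\Gamma)$ satisfies $\operatorname{disc}(\Phi_u)_{u\in U}\le C(m,\Gamma)$.*

*Proof* Fix $n\in\mathbb N$. For $0<\eta\le1$, let $H(m,\Gamma,\eta)$ be the supremum of the discrepancy over all systems of type $(m,\Gamma)$ with at most $n$ members and masses in $[-\eta,\eta]$. By (3.3), it is at most $Cn$. Each of these classes is closed under passing to subsystems. No constant below depends on $n$.

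*Step 1: Reducing the multiplicity.* Consider the sets $T_u$ that belong to one cube $Q$. Choose a maximal subfamily whose pairwise intersections have measure at most $\kappa^2|Q|/2$. If it has $k$ members and their measures sum to $s|Q|$, then $s\ge k\kappa$. The Cauchy–Schwarz inequality for the sum of their indicators gives

$$
s^2\le s+k^2\kappa^2/2\le s+s^2/2.
$$

Hence $k\le2/\kappa$.

By maximality, every $u$ has a representative $b(u)$ in the subfamily of its cube with $|T_u\cap T_{b(u)}|\ge\kappa^2|Q_u|/2$. Thus

$$
\|P_u-P_{b(u)}\|_{Q_u}\le C(\operatorname{osc}_u+\operatorname{osc}_{b(u)}).
$$

Replacing each site by that of its representative therefore changes the discrepancy by at most $C(m,\Gamma)$.

For each representative $b$, take a vertex of the polytope defined by $x_u\in[-1,1]$ for $b(u)=b$ and $\sum_{b(u)=b}x_uv_u=0$. At most $D$ of its coordinates differ from $\pm1$. The corresponding indices, over all $b$, form a system of type $(m_0,D\Gamma)$. Rounding them with Lemma 2.1 gives

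$$
H(m,\Gamma,\eta)\le C(m,\Gamma)+2H(m_0,D\Gamma,\eta). \tag{3.9}
$$

*Step 2: Systems with small masses.* Apply Lemma 3.3 to a system of type $(m_0,\Gamma)$ with masses in $[-\eta,\eta]$. The sites $(Q_a^*,T_a^*)$ have type $(\Gamma_\lambda,\Gamma_\lambda)$, where $\Gamma_\lambda$ depends only on $d$ and $\lambda$, and not on $\Gamma$.

For $y\in Q_a$ and $p\in\mathcal P$, we have $|p(y)|\le C\|p\|_{Q_a^*}$ and $\|p-p(y)\|_{Q_a}\le C\lambda^{-1}\|p\|_{Q_a^*}$. Hence $|v_a|_{Q_a^*}\le C(\eta+\lambda^{-1})$. We move the indices in $A$ to their new sites and apply Lemma 2.2. This gives

$$
H(m_0,\Gamma,\eta)\le C(\lambda,\Gamma)+\lambda^{-1}H(m_0,\Gamma,1)+C(\eta+\lambda^{-1})H(\Gamma_\lambda,\Gamma_\lambda,1). \tag{3.10}
$$

Let $H^*:=H(\Gamma_2,\Gamma_2,1)$. For $\lambda=2$ and $\eta=1$, the second term on the right of (3.10) can be moved to the left. Together with (3.9), we obtain

$$
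H(m,\Gamma,1)\le C(m,\Gamma)+CH^*\qquad\text{for all } m,\Gamma.
$$

We insert this bound into the right-hand side of (3.10), now with $\lambda\ge1/\eta$, and use (3.9) again. The result is

$$
H(m,\Gamma,\eta)\le C(m,\Gamma,\eta)+C\eta H^*. \tag{3.11}
$$

The coefficient of $\eta H^*$ depends only on $d$. It remains to bound $H^*$.

*Step 3: Arbitrary masses.* Consider a system of type $(\Gamma_2,\Gamma_2)$. After changing signs, all masses are nonnegative. By (3.11), the indices of mass at most $\eta$ have discrepancy at most $C(\eta)+C\eta H^*$. We remove them.

To the remaining indices we apply Lemma 3.4 repeatedly, each time to the set $L$ left by the previous run. After $k=\lceil C/\eta\rceil$ runs we have disjoint sets $A_1,\dots,A_k$, with union $A$, and a final set $L$. Averaging the $k$ probability vectors of each $u\in L$ gives

$$
\sum_{u\in L}\pi_{ua}\le\eta,\qquad \sum_{u,a}\pi_{ua}\|P_u-P_a\|_{Q_a}\le C[f].
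$$

Set $t_{ua}:=\pi_{ua}v_u(1)/v_a(1)$ and $\tilde v_u:=v_u-\sum_at_{ua}v_a$. Then $\sum_u|t_{ua}|\le1$, $\tilde v_u(1)=0$ and $|\tilde v_u|_{Q_u}\le C/\eta$. Moreover,

$$
\Phi_u(f)=\tilde v_u(P_u)+\sum_at_{ua}\Phi_a(f)+\sum_at_{ua}v_a(P_u-P_a).
$$

Thus Lemma 2.2 applies with $\varrho=C/\eta$. By (3.11), the functionals $\tilde v_u(P_u)$ have discrepancy at most

$$
\frac C\eta H(\Gamma_2,\Gamma_2,\eta^2)\le C(\eta)+C\eta H^*.
$$

Now take any subset of $A$. Split it into at most $C(\eta)$ classes, each contained in one $A_i$ and with masses differing by at most $\eta$. Remove one index from each odd class, at total cost $C(\eta)$ by (3.3). Pair the other indices in each class by Lemma 3.5, and give partners opposite signs.

At a further cost $C(\eta)$, the differences $\Phi_a-\Phi_b$ can be replaced by $(v_a-v_b)(P_{Q_{ab}})$. The triples $(Q_{ab},Q_{ab},(v_a-v_b)/C)$ from all classes form one system. By (3.1) and (3.3), it has type $(C(\eta),C(\eta))$ and masses in $[-\eta,\eta]$. So (3.11) gives

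$$
\operatorname{herdisc}(\Phi_a)_{a\in A}\le C(\eta)+C\eta H^*.
$$

Altogether, $H^*\le C(\eta)+C\eta H^*$. Since $H^*$ is finite, a sufficiently small $\eta=\eta(d)$ yields $H^*\le C$. The theorem follows from (3.11). □

**Corollary 3.7** *For distinct points $x_1,\dots,x_n\in\mathbb R^d$ and weights $c_u\in[-1,1]$, there are signs such that*

$$
\Big|\sum_{u=1}^n\varepsilon_uc_uf(x_u)\Big|\le C[f]\qquad\text{for all } f\in C_c^\infty(\mathbb R^d).
$$

*Proof* Choose dyadic cubes $Q_u\ni x_u$ with disjoint dilates $3Q_u$. Set $T_u=Q_u$ and $v_u(p)=c_up(x_u)$. Then apply (3.3) and Theorem 3.6. □

## 4 Convergence rates

### 4.1 Control approximation

**Theorem 4.1** *Let Assumption 1 hold, and let $\alpha$ be a cellwise constant relaxed control. There is a cellwise constant binary control $\omega$, with $\omega_i=0$ wherever $\alpha_i=0$, that satisfies* (1.2). *Moreover,*

$$
\Big|\int_\Omega f\,(\alpha_i-\omega_i)\Big|\le CM\,w_d(f,h)\qquad\text{for all } f\in L^1(\mathbb R^d)\text{ and all } i.
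$$

*Proof* Assign to each cell $S$ a dyadic cube $Q(S)$ that meets it and has side length in $[h,2h)$. Then $S\subset3Q(S)$, and $v_S(p):=\int_Sp$ satisfies $|v_S|_{Q(S)}\le Ch^d$. Since the cells are disjoint, (3.3) gives

$$
\sum_S\Big|\int_Sf-v_S(P_{Q(S)})\Big|\le C\sum_Q|3Q|\int_{3Q}F\le Ch^d[f].
$$

Consider any finite family of cells. For each cube $Q$, take a vertex of the polytope defined by $x_S\in[-1,1]$ for $Q(S)=Q$ and $\sum_{Q(S)=Q}x_Sv_S=0$. At most $D$ coordinates per cube differ from $\pm1$. By (3.3), the corresponding triples $(Q(S),Q(S),v_S/(Ch^d))$ form a system of type $(D,C)$.

Theorem 3.6 and Lemma 2.1 now show that the functionals $f\mapsto\int_Sf$ of our family have discrepancy at most $Ch^d$. As the family was arbitrary, Lemma 2.1 gives (1.2) and the support property on finite grids. On a countable grid, we round the first $n$ cells and pass to a diagonal subsequence by dominated convergence.

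Finally, we write $f=(f-g)+g$, use $|\alpha_i-\omega_i|\le1$ on the first part and (1.2) on the second, and apply (2.1). □

For $d=1$, this recovers (1.1). A relaxed control that varies inside the cells requires one more step.

**Theorem 4.2** *Let Assumption 1 hold, and let $r=\min\{d,2\}$. For every relaxed control $\alpha$ there is a cellwise constant binary control $\omega$ such that*

$$
\Big|\int_\Omega f\,(\alpha_i-\omega_i)\Big|\le CM\,w_r(f,h)\qquad\text{for all } f\in L^1(\mathbb R^d)\text{ and all } i.
$$

*Proof* Let $f_1,\dots,f_M\in C_c^\infty(\mathbb R^d)$, and let $g_i$ be their mollifications from Lemma A.3. In each cell $S$, pick a point $x_S$ and an index $i(S)$ that maximizes $g_i(x_S)$. Let $\beta$ be the binary control that activates $i(S)$ on $S$.

If $x\in S$ and $g_i(x)>g_{i(S)}(x)$, then $g_i-g_{i(S)}$ has a zero within distance $h$ of $x$. We apply Lemma A.3 to all $f_i$ and all differences $f_i-f_{i'}$, and obtain

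$$
\sum_i\int_\Omega f_i(\alpha_i-\beta_i)-CMh^2\sum_i[f_i]_2\le0. \tag{4.1}
$$

The cellwise constant relaxed controls form a compact convex set in the product topology. The left-hand side of (4.1) is affine and continuous in $\beta$ on this set, and it is concave in $(f_i)_i$. By the minimax theorem [8], a single cellwise constant relaxed control $\beta$ satisfies (4.1) for all $(f_i)_i$.

With (2.1), this gives $|\int_\Omega f(\alpha_i-\beta_i)|\le CMw_2(f,h)$ for all $f\in L^1(\mathbb R^d)$. We round $\beta$ by Theorem 4.1 and use $w_2+w_d\le Cw_r$. □

### 4.2 State approximation

Let $\Omega$ be bounded, and let $K:L^\infty(\Omega,\mathbb R^M)\to Y$ be linear and ultraweak-completely continuous. By the Radon–Nikodym theorem, $K^*y^*\in L^1(\Omega,\mathbb R^M)$ for every $y^*\in Y^*$.

**Definition 4.3** The *modulus of compactness* of $K$ of order $r$ is

$$
\mu_r(K,h):=\sup_{\|y^*\|\le1}\ \sum_{i=1}^M\inf\big\{w_r(f,h):f\in L^1(\mathbb R^d),\ f=(K^*y^*)_i\text{ on }\Omega\big\}.
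$$

**Theorem 4.4** *Let Assumption 1 hold with bounded $\Omega$, and let $\alpha$ be a relaxed control. Let $r=d$ if $\alpha$ is cellwise constant, and $r=\min\{d,2\}$ otherwise. There is one cellwise constant binary control $\omega$ such that*

$$
\|K\alpha-K\omega\|_Y\le CM\,\mu_r(K,h)
$$

*for every Banach space $Y$ and every linear ultraweak-completely continuous $K$. For each such $K$, we have $\mu_r(K,h)\to0$ as $h\to0$.*

*Proof* Apply Theorem 4.1 or 4.2 to extensions of the functions $(K^*y^*)_i$, and take the supremum over $\|y^*\|\le1$.

Bounded sequences in $L^\infty$ have weak\* convergent subsequences, so $K$ is compact. By Schauder's theorem, $\{K^*y^*:\|y^*\|\le1\}$ is relatively compact in $L^1$. The Kolmogorov–Riesz theorem, applied to the extensions by zero, gives $\mu_r(K,h)\to0$. □

**Corollary 4.5** *Let $\Omega$ and $K$ be as in Theorem 4.4, and let the grid be finite. Let $j:Y\to\mathbb R$ have a Fréchet derivative with Lipschitz constant $\Lambda$. Then the minima of $j\circ K$ over the cellwise constant binary controls and over the cellwise constant relaxed controls differ by at most $C\Lambda M^2\mu_d(K,h)^2$.*

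*Proof* Let $\alpha$ attain the second minimum, and take $\omega$ from Theorem 4.1. By the support property, $\alpha+t(\omega-\alpha)$ is feasible for small $t$ of either sign. Hence $j'(K\alpha)K(\omega-\alpha)=0$, and

$$
j(K\omega)-j(K\alpha)\le\frac\Lambda2\|K(\omega-\alpha)\|_Y^2\le C\Lambda M^2\mu_d(K,h)^2.\qquad\square
$$

**Remark 4.6** Since $\omega$ does not depend on the operator, the estimate extends to nonlinear $K$. Suppose that $t\mapsto K(\alpha+t(\omega-\alpha))$ is continuously differentiable on $[0,1]$ with derivative $K_t(\omega-\alpha)$, where each $K_t$ is linear and ultraweak-completely continuous. Then the state error is at most $CM\sup_t\mu_r(K_t,h)$.

**Example 4.7** Let $\Omega$ be a bounded Lipschitz domain. Sobolev extension gives

$$
\|\alpha-\omega\|_{(W^{s,p}(\Omega))^*}=O(h^s)
$$

for all integers $1\le s\le r$ and all $1\le p\le\infty$. On regularly shrinking grids, the rate in $H^{-1}$ is therefore $\overline\Delta^{1/d}$.

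For the Dirichlet problem $-\Delta y=\sum_i\xi_i\alpha_i$ with $\xi_i\in\mathbb R$ on a convex planar domain, $H^2$-regularity of the adjoint problem gives an $L^2$ state error of order $\overline\Delta$ on such grids. This is the order observed in [13, Fig. 2]. We obtain it for the rounding of Theorem 4.2 and make no such claim for SUR.

## 5 Application to signal processing

We turn to a multidimensional version of the filter problem in [13, Sect. 5]. Let $\Omega=\mathbb R^d$, with cells $h(n+[0,1)^d)$ for $n\in\mathbb Z^d$. Let $M=2$, and identify each control with its first component. For a real kernel $k\in L^1(\mathbb R^d)$, the best worst-case error is

$$
e_h(k):=\sup_\alpha\ \inf_\omega\ \|k*(\alpha-\omega)\|_{L^\infty}.
$$

Here $\alpha$ ranges over all relaxed controls and $\omega$ over the cellwise constant binary controls. We write $e_h^0(k)$ if $\alpha$ is cellwise constant as well. In both definitions, $\omega$ may be adapted to $k$.

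**Theorem 5.1** *Let $k\in L^1(\mathbb R^d)$ and $r=\min\{d,2\}$.*

1. *We have $e_h^0(k)\le Cw_d(k,h)$ and $e_h(k)\le Cw_r(k,h)$.*
2. *If $\int k\ne0$, then $e_h^0(k)\ge c(k)h^d$ and $e_h(k)\ge c(k)h^r$ for all small $h$.*
3. *For $0<s<r$, we have $e_h(k)=O(h^s)$ as $h\to0$ if and only if $w_r(k,h)=O(h^s)$.*

*Proof* The first claim follows from Theorems 4.1 and 4.2 with $f=k(x-\cdot)$.

For the second claim, choose a real Schwartz function $\phi$ with $\phi(0)=1$. We take its Fourier support so small that $\hat k$ has no zero on the support of $\widehat{\phi^2}$. For every polynomial $q$, Wiener's lemma gives $(q\phi^2)(-\cdot)=\nu*k$ with some $\nu\in L^1$. Hence

$$
\Big|\int q\phi^2(\alpha-\omega)\Big|\le C(k,q)\,\|k*(\alpha-\omega)\|_{L^\infty}. \tag{5.1}
$$

Fix $t>0$ with $\phi^2\ge3/4$ on $B(0,2t)$. Let $\alpha=\frac121_{[0,h)^d}$. If $\omega=1$ on a cell that meets $B(0,t)$, then for $q=1$ the left-hand side of (5.1) is at least $(\frac14-o(1))h^d$. Otherwise, for $q=t^2-|x|^2$ it is at least $(\frac{t^2}2-o(1))h^d$. This proves the bound for $e_h^0$, and also the bound for $e_h$ if $d=1$.

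For $d\ge2$, take $\alpha=1_{\{x_1>h/2\}}$ and $q=x_1-h/2$. By linearity in $q$, the constant in (5.1) is uniform for $h\le1$. The integrand is nonnegative everywhere. Each cell in $B(0,2t)$ that is cut by the plane $x_1=h/2$ contributes at least $ch^{d+1}$. There are at least $c(k)h^{1-d}$ such cells, so $e_h(k)\ge c(k)h^2$.

For the third claim, it remains to prove necessity. Let $|z|\le t$. The function $\Delta_z\omega$ is bounded by one. It vanishes outside a periodic set $Z$, which is independent of $\omega$ and has density at most $dt/h$. By averaging over one period, there is a point $x$ with

$$
(|\Delta_z^rk|*1_Z)(x)\le\frac{dt}h\,w_r(k,t).
$$

Let $\alpha$ be the indicator of $\{y:\Delta_z^{r+1}k(x-y)>0\}$. Since $\Delta_z^{r+1}k$ has integral zero, every $\omega$ satisfies

$$
\tfrac12\|\Delta_z^{r+1}k\|_{L^1}=\Delta_z^{r+1}\big(k*(\alpha-\omega)\big)(x)+(\Delta_z^rk*\Delta_z\omega)(x).
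$$

Therefore

$$
w_{r+1}(k,t)\le2^{r+2}e_h(k)+\frac{2dt}h\,w_r(k,t).
$$

As in the proof of Marchaud's inequality [6, Chap. 2], the identity $\Delta_{2z}^r=(2+\Delta_z)^r\Delta_z^r$ gives, for $r\le2$,

$$
w_r(k,t)\le2^{-r}w_r(k,2t)+w_{r+1}(k,t).
$$

Choose $\zeta>0$ with $2^{s-r}<1-2d\zeta$, and set $h=t/\zeta$. If $e_h(k)=O(h^s)$, then $a(t):=t^{-s}w_r(k,t)$ satisfies

$$
a(t)\le\frac{2^{s-r}}{1-2d\zeta}\,a(2t)+O(1)\qquad\text{as } t\to0.
$$

The factor is less than one, so iteration shows that $a$ is bounded near zero. □

In particular, for every $k\in W^{d,1}(\mathbb R^d)$ with nonzero mean, $e_h^0(k)$ has the exact order $h^d=\overline\Delta$. This extends the rate of [13, Thm 5.2] to all dimensions for cellwise constant relaxed controls.

## 6 Conclusion

The one-dimensional integrality gap bound has a counterpart of order $d$ in dimension $d$, valid for cellwise constant relaxed controls on arbitrary grids. It converts the compactness of a linear control-to-state operator into a convergence rate, by means of a rounding that does not depend on the operator. For filters on Cartesian grids, adapting the rounding to the kernel cannot improve a worst-case exponent below $\min\{d,2\}$.

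The results have three limitations. The constants are large, and we have not derived an efficient algorithm from the proof. The lower bounds concern convolution operators only. Finally, the inverse theorem does not cover the limiting exponent $s=\min\{d,2\}$.

## A Auxiliary statements for Theorems 3.6 and 4.2

The first lemma is a variant of the estimates for averaged Taylor polynomials in [7].

**Lemma A.1** *Let $V$ be bounded and convex, let $Q$ be a cube, and let $\beta\ge1$. Let $X\subset V\cap\beta Q$ satisfy $|X|\ge|Q|/\beta$. Then*

$$
\int_V\|G-P_X\|_Q\le C(\beta)(\operatorname{diam}V)^d\int_VF. \tag{A.1}
$$

*If $X'\subset V$ satisfies $|X'|\ge(\operatorname{diam}V)^d/\beta$, then*

$$
\|P_{X'}-P_X\|_Q\le C(\beta)\int_VF. \tag{A.2}
$$

*Moreover,* (3.3) *holds.*

*Proof* For $y\in X$, the estimate (3.2) and polar coordinates about $y$ give

$$
\int_V\|G(x)-G(y)\|_Q\,\mathrm dx\le C(\beta)(\operatorname{diam}V)^d\int_V\Big(1+\frac{\ell(Q)}{|z-y|}\Big)^{d-1}F(z)\,\mathrm dz.
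$$

The mean of the weight over $y\in X$ is at most $C(\beta)$, uniformly in $z$. This proves (A.1), and (A.2) follows.

For the first bound in (3.3), use (A.2) with $X=T$, a large ball $V$, and $X'=V\setminus\operatorname{supp}f$. The second is (A.1) with $V=X=Q$. For the third, apply (A.2) with $V=3Q$ and $X'=Q$, and let both $X$ and the cube that defines the norm be a small cube shrinking to a point of $3Q$. □

The second lemma is a form of dependent random choice [9].

**Lemma A.2** *Let $X$ and $X'$ be probability spaces, and let $\mathcal R\subset X\times X'$ have measure at least $\delta$. There is a set $T\subset X'$ of measure at least $\delta/3$ with the following property. Let $G_1,G_2$ be bounded measurable maps from $X,X'$ to a finite-dimensional normed space, and let $I:=\int_{\mathcal R}\|G_1(x)-G_2(y)\|$. Then, for every vector $p$,*

$$
\int_T\int_T\|G_2(y)-G_2(y')\|\le C(\delta)I,\qquad \int_T\|G_2-p\|\le C(\delta)\Big(I+\int_X\|G_1-p\|\Big).
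$$

*Proof* We write $|\cdot|$ for the probability measures and $\mathcal R_x\subset X'$ for the section at $x$. Call $(y,y')$ *bad* if $|\{x:y,y'\in\mathcal R_x\}|<\delta^2/16$, and *good* otherwise. Let $b_x$ be the measure of the bad pairs in $\mathcal R_x\times\mathcal R_x$.

By Fubini's theorem and Jensen's inequality, the mean of $|\mathcal R_x|^2-8b_x$ is at least $\delta^2/2$. Hence some section $W=\mathcal R_x$ satisfies $|W|\ge\delta/\sqrt2$ and $b_x\le|W|^2/8$. Let $T$ consist of those $y\in W$ whose bad partners in $W$ have measure at most $|W|/4$. Markov's inequality gives $|T|\ge|W|/2\ge\delta/3$.

Let $\psi(y):=\int_{\{x:y\in\mathcal R_x\}}\|G_1(x)-G_2(y)\|$, so that $\int\psi=I$. For a good pair, averaging over the common neighbors gives

$$
\|G_2(y)-G_2(y'')\|\le16\delta^{-2}\big(\psi(y)+\psi(y'')\big).
$$

Any $y,y'\in T$ have a set of common good partners $y''$ of measure at least $\delta/3$. Averaging over it gives $\|G_2(y)-G_2(y')\|\le C(\delta)(\psi(y)+\psi(y')+I)$. Integration proves the first inequality.

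Each $y\in T$ has a good partner, so its neighbors have measure at least $\delta^2/16$. Thus $\|G_2(y)-p\|\le16\delta^{-2}(\psi(y)+\int_X\|G_1-p\|)$. Integration proves the second inequality. □

**Lemma A.3** *Let $\phi_h=h^{-d}\phi(\cdot/h)$, where $\phi$ is a fixed even mollifier supported in the unit ball. Let $f\in C_c^\infty(\mathbb R^d)$ and $g=\phi_h*f$. Let $Z$ be the set of points within distance $h$ of a zero of $g$. Then*

$$
\|f-g\|_{L^1}+\int_Z|g|\le Ch^2[f]_2.
$$

*Proof* The bound on $f-g$ follows from Taylor's formula, because $\phi$ is even.

Let $p_x$ be the affine Taylor polynomial of $g$ at $x$, and let $b(x):=\sup_{B(x,2h)}|g-p_x|$. Then $b(x)\le Ch^2\operatorname{avg}_{B(x,3h)}|\nabla^2f|$, so $\int b\le Ch^2[f]_2$. Define

$$
\psi_g(x):=\operatorname{avg}_{B(x,2h)}|g|-|g(x)|.
$$

We have $\int\psi_g=0$. For affine $p$, Jensen's inequality gives $\psi_p\ge0$. Hence $\psi_g\ge-2b$.

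Suppose that $g(y)=0$ and $|x-y|\le h$. Then $p:=p_x-p_x(y)$ differs from $g$ by at most $2b(x)$ on $B(x,2h)$, and $|p(x)|\le h|\nabla p|$. If $p(x)\ge0$, then

$$
\psi_p(x)=2\operatorname{avg}_{B(x,2h)}\max\{-p,0\}\ge ch|\nabla p|\ge c|p(x)|.
$$

The case $p(x)<0$ is symmetric. Taking $c\le1$, we obtain $c|g|1_Z\le\psi_g+6b$ everywhere. Integration proves the claim. □
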